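# Solving Generalized Linear Fractional Programming in Fixed Dimension in Expected Time Nearly Linear in the Number of Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—We minimize a sum of $p$ linear ratios, with weights of arbitrary sign and positive denominators, over a nonempty polytope given by $m$ inequalities in $R^n$. Zhang, Li and Liu proved that a branch and bound algorithm for this problem converges, but gave no rate. For fixed $n$ and $L$-bit integer data, we give a randomized algorithm that always returns a feasible $\epsilon$-optimal solution. Its expected running time is $(p+m^h)B^{O(n)}$, where $h=\max\{1,\lfloor n/2\rfloor\}$ and $B=L+\lceil\log_2(2pm/\epsilon)\rceil$. Thus the accuracy enters only through its logarithm, and for $n\le3$ the time is linear in $p+m$ up to a polynomial in $B$. The algorithm merges ratios as the feasible region is subdivided. For $n\ge8$, a smaller exponent of $m$ in this bound would give an exponential speedup over exhaustive search for MAX-3-SAT.**

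***Index Terms*—Generalized linear fractional programming; Global optimization; Polynomial relaxation; Merging technique; Computational complexity.**

## I. Introduction

We study the generalized linear fractional programming problem

$$\text{GLFP}\left\{\begin{array}{lll} v= & \min & \Phi(x)=\sum\limits_{i=1}^{p}\delta_i\dfrac{n_i(x)}{d_i(x)} \\ & \text{s.t.} & Ax\le b, \end{array}\right.$$

where $A$ is an $m\times n$ matrix, $n_i$ and $d_i$ are affine functions, $D=\{x\in R^n\mid Ax\le b\}$ is nonempty and bounded, and every $d_i$ is positive on $D$. The dimension $n$ is fixed, while $p$ and $m$ are arbitrary. All coefficients are integers of absolute value at most $2^L$, with $L\ge1$. Rational data can be scaled to this form, row by row and ratio by ratio. For $0<\epsilon<1$, a point $x\in D$ is $\epsilon$-optimal if $\Phi(x)\le v+\epsilon$.

When $n$ is part of the input, GLFP is NP-hard already for two ratios [2]. Geometric applications lead to the opposite situation, with few variables and many ratios [3,4]. There too, $\Phi$ may have many local minima.

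Earlier methods differ in which parameter they keep small. For $p=1$, one linear program suffices [5]. For fixed $p$, fully polynomial approximation schemes exist under positivity assumptions [6,7]. Branch and bound methods in the image space, such as [8], search a space whose dimension grows with $p$. For small $n$, algorithms that branch on the variables were given in [4,9]. Zhang, Li and Liu [1] combined such branching with a linear relaxation and two pruning rules. Their main result, Theorem 4 of [1], states that the algorithm either stops at an $\epsilon$-optimal solution or produces a sequence whose accumulation points are optimal.

For fixed $n$, we know of two kinds of polynomial running-time bounds. Vigneron's scheme [10] for sums of nonnegative algebraic functions achieves relative error $\epsilon$ in time polynomial in the number of terms and in $1/\epsilon$. Alternatively, one can clear denominators and use a decision procedure for the reals [11]. This takes time $(mp)^{O(n)}$ times a polynomial in $L$ and $\log(1/\epsilon)$. The polynomial obtained by clearing denominators has in general $\Theta(p^n)$ coefficients.

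Put
$$h=\max\{1,\lfloor n/2\rfloor\},\qquad B=L+\lceil\log_2(2pm/\epsilon)\rceil .$$
Our main result, Theorem 7, is that a new algorithm finds an $\epsilon$-optimal solution in expected time
$$(p+m^h)\,B^{O(n)}. \tag{1}$$
The expectation is over the algorithm's own random choices, and the answer is always correct. The result has four features.

1. The time is polylogarithmic in $1/\epsilon$ on every instance. Minimizers may be degenerate or nonisolated.
2. The number of ratios enters additively. For $n\ge2$, the polytope $D$ can have on the order of $m^h$ vertices, so merely evaluating $\Phi$ term by term at the vertices can cost $pm^h$ operations. To our knowledge, (1) is new even for $n=2,3$, where it reads $(p+m)B^{O(1)}$.
3. The assumptions $n_i\ge0$ and $\operatorname{int}D\ne\emptyset$ of [1] are not needed.
4. For $n\ge8$, the exponent $h$ in (1) cannot be lowered unless MAX-3-SAT on $\nu$ variables can be solved in expected time $(2-c)^\nu$, up to polynomial factors, for some $c>0$.

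The result is theoretical. The factor $B^{O(n)}$ is large, the relaxations are polynomial rather than linear, and we report no experiments. When $p$ is small and $n$ is large, the bounds of [6,7] remain better.

Several ingredients come from other areas. Cells on which all slacks vary by a bounded factor are used in integer programming [12,13], and their number is related to the flags of the polytope in [14]. We use random sampling as in Clarkson and Shor [15], and random cuts in the spirit of Arora [16]. Replacing a group of terms by its moments is the idea of the fast multipole method [17]. Merging groups while the domain is refined is the idea of the butterfly algorithm [18]. What we add is a balance between the cells of $D$ and the groups of denominators. Up to factors $B^{O(n)}$, after $r$ random constraints have been processed there are $r^h$ cells, and each needs only $(m/r)^h$ groups, however large $p$ is.

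Section II constructs the relaxation. Section III develops the splitting and merging techniques. Section IV states the algorithm and proves (1). Section V gives the hard examples.

## II. Polynomial relaxation programming (PRP) problem

Time means bit cost on a random access machine that can draw uniform random integers. Constants in $O(\cdot)$ may depend on $n$, except those in exponents of $B$, which are absolute. We use two standard results.

**(E)** [19, Theorems 6.4.1 and 6.4.9] Suppose a polyhedron is defined by inequalities of encoding length at most $\varphi$. Suppose an oracle, given a rational point, either confirms membership or returns a violated defining inequality. Then one can find a point of the polyhedron or prove it empty, in a number of steps and oracle calls polynomial in $\varphi$ and the dimension. One can likewise optimize a linear function of encoding length at most $\varphi$.

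In particular, a linear program with at most $n+1$ variables and $q$ inequalities of $B^{O(1)}$ bits takes time $qB^{O(1)}$. If it is infeasible, the $B^{O(1)}$ inequalities returned by the oracle are already infeasible, because the same run is valid for that subsystem.

**(R)** [11, Theorem 1.1] Consider $q$ polynomial inequalities of degree at most $k\ge2$ in $n$ real variables, with $\varphi$-bit integer coefficients. Their solvability can be decided in time $(qk)^{O(n)}\varphi^{O(1)}$.

From now on, absorb $\delta_i$ into $n_i$. Let $s_j(x)=b_j-(Ax)_j$. For a sufficiently large integer $c_0$ depending only on $n$, put
$$w=c_0B,\qquad \sigma=2^{-w},\qquad D_t=\{x\mid s_j(x)\ge-t\sigma,\ j=1,\dots,m\}\quad(t=0,1,2).$$
Thus $D=D_0\subseteq D_1\subseteq D_2$. We choose $c_0$, and a cube $H^0\supseteq D_2$ centered at the origin with integer radius $2^{O(L)}$, so that the following hold.

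**(P1)** On $H^0$, the quantities $1+\|x\|_1$, $|s_j(x)|+3$ and $|d_i(x)|$ are at most $2^w$. So are the $\ell_1$-norms of the coefficient vectors of $s_j$ and $d_i$.

**(P2)** On $D_2$, we have $d_i\ge\sigma$ for all $i$, and $\sum_i|n_i/d_i|\le2^w$.

**(P3)** We have $\sigma\le\epsilon/8$. If $x\in D_1$, $\|x'-x\|_\infty\le\sigma$, and $\hat x$ is a point of $D$ nearest to $x'$ in the maximum norm, then $|\Phi(\hat x)-\Phi(x)|\le\epsilon/2$.

Such a choice is possible. Cramer's rule at the vertices gives $\|x\|_\infty\le2^{O(L)}$ and $d_i\ge2^{-O(L)}$ on $D$. By the sensitivity bound for linear inequalities [20, Theorem 10.5], each point of $D_2$ is within $2^{O(L)}\sigma$ of $D$. For large $c_0$, both estimates therefore persist on $D_2$, and $\Phi$ has Lipschitz constant $p2^{O(L)}$ on this convex set. Properties (P1)–(P3) follow.

Let $k=12w$. A *bundle* is a nonempty set $I\subseteq\{1,\dots,p\}$ together with a *representative* $a_I\in\{d_i\mid i\in I\}$. We do not store the set $I$. We store only $a_I$ and the *moments*
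$$M_{I,l}(x)=\sum_{i\in I}n_i(x)d_i(x)^l,\qquad l=0,\dots,k-1.$$
These are polynomials of degree at most $k$ with integer coefficients of $O(B^2)$ bits. Hence a one-element bundle can be formed in time $B^{O(n)}$. Two disjoint bundles of any size can be merged exactly in the same time, by adding their moments and keeping one representative.

Let $H\subseteq D_1$ be a nonempty polytope, and let $\{1,\dots,p\}$ be partitioned into bundles. For each bundle, let $\mu_I$ be the integer power of two with
$$\tfrac43\max_Ha_I\le\mu_I<\tfrac83\max_Ha_I .$$
Define
$$f_H(x)=\sum_I\sum_{l=0}^{k-1}(-1)^l\binom{k}{l+1}\frac{M_{I,l}(x)}{\mu_I^{\,l+1}},\qquad \text{PRP}\begin{cases}\min & f_H(x)-\sigma\\ \text{s.t.}& x\in H.\end{cases} \tag{2}$$

**Theorem 1.** Suppose that
$$\max_H(s_j+2\sigma)\le2\min_H(s_j+2\sigma),\qquad j=1,\dots,m, \tag{3}$$
and that, for every bundle $I$ and every $i\in I$,
$$\tfrac34\le d_i/a_I\le\tfrac43\quad\text{on }H. \tag{4}$$
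Then $|\Phi-f_H|\le\sigma$ on $H$.

**Proof.** By (P2), $a_I$ is nonnegative on $D_2$. By Farkas' lemma, it is a nonnegative combination of the constant $1$ and the functions $s_j+2\sigma$. So (3) gives $\max_Ha_I\le2\min_Ha_I$. Together with (4), this yields
$$\tfrac18<\tfrac34\cdot\tfrac12\cdot\tfrac38\le\frac{d_i(x)}{\mu_I}\le1\qquad(x\in H,\ i\in I).$$
Since $\sum_{l=0}^{k-1}(-1)^l\binom{k}{l+1}z^{l+1}=1-(1-z)^k$, we have
$$\Phi-f_H=\sum_I\sum_{i\in I}\frac{n_i}{d_i}\Big(1-\frac{d_i}{\mu_I}\Big)^k .$$
By (P2) and $(7/8)^6<1/2$, the absolute value of this sum is at most $2^w(7/8)^{12w}\le\sigma$. ∎

Under (3) and (4), PRP therefore gives a lower bound for $\min_H\Phi$ with error at most $2\sigma$. The cost of forming it depends on the number of bundles, not on their sizes.

## III. Splitting and merging techniques

This section shows how to keep the number of bundles small. We first prove that the points of a polytope, and the positive affine functions on it, both fall into few classes.

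For a nonempty polytope $P\subset R^n$, let $\mathcal A(P)$ be the set of affine functions $a$ with $\sigma\le a\le2^w$ on $P$. We identify an affine function with its coefficient vector in $R^{n+1}$.

**Theorem 2.** Let $P$ be defined by $q$ inequalities, and let $0<\xi\le1$. Each of $P$ and $\mathcal A(P)$ can be partitioned into $O(q^h(w/\xi)^{n+1})$ parts so that:

(i) if $x,x'$ lie in the same part of $P$, then $a(x)\le(1+\xi)a(x')$ for all $a\in\mathcal A(P)$;

(ii) if $a,a'$ lie in the same part of $\mathcal A(P)$, then $a(x)\le(1+\xi)a'(x)$ for all $x\in P$.

**Proof.** A polytope of dimension at most $n$ with at most $q$ vertices has $O(q^h)$ flags, that is, maximal chains of faces. Indeed, pulling its vertices makes it simplicial without decreasing the number of flags, and then the upper bound theorem [21] applies. By duality, the same bound holds for a polytope with at most $q$ facets. In both cases the barycentric subdivision has $O(q^h)$ simplices.

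Put $\tau=\sigma^2/(n+1)$. Divide $[0,2^w]$ into $O(w/\xi)$ intervals, on each of which $\lambda+\tau$ varies by a factor at most $1+\xi/2$. Two numbers $\lambda,\lambda'$ in one interval satisfy
$$\lambda\le(1+\xi/2)\lambda'+\xi\tau/2. \tag{5}$$

(i) Assign each $x\in P$ to a simplex of the subdivision that contains it. Write $x=\sum_l\lambda_ly_l$ as a convex combination of the vertices of that simplex, of which there are at most $n+1$. Classify $x$ by the simplex and by the intervals containing the $\lambda_l$. For $x,x'$ in one class, (5) gives
$$a(x)=\sum_l\lambda_la(y_l)\le(1+\xi/2)a(x')+\frac\xi2(n+1)\tau2^w\le(1+\xi)a(x'),$$
because $(n+1)\tau2^w=\sigma\le a(x')$.

(ii) Restrict all functions to the affine hull of $P$. Those that are nonnegative on $P$ form a cone over a polytope dual to $P$. This cone is therefore a union of $O(q^h)$ simplicial cones, each with at most $n+1$ generators $e_l$. Scale the generators so that $\max_Pe_l=1$. Each $a\in\mathcal A(P)$ can be written in one of these cones as $a=\sum_l\lambda_le_l$, with $0\le\lambda_l\le2^w$. Classify $a$ by the cone and by the intervals containing the $\lambda_l$. The computation in (i), with $e_l(x)$ in place of $a(y_l)$, proves the claim. ∎

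These partitions are used only in the analysis. The algorithm uses random cuts instead.

Let $n'\in\{n,n+1\}$ and $\sigma\le\eta\le1/2$. A *splitting tree with parameter $\eta$* is a binary tree of nonempty compact convex subsets of $[-2^w,2^w]^{n'}$. Each internal node $K$ is split as follows.

1. An affine function $g$ with $\|\nabla g\|_1\le2^w$ is chosen, possibly depending on earlier random choices. The numbers $\alpha=\max\{0,\min_Kg\}$ and $\beta=\max_Kg$ must satisfy
$$\beta\ge\sigma,\qquad\beta-\alpha\ge\eta\beta. \tag{6}$$
2. A threshold $\theta$ is drawn, with fresh randomness, uniformly from the multiples of $\sigma^4$ in the middle half of $[\alpha,\beta]$.
3. One child is a subset of $K\cap\{0\le g\le\theta\}$, and the other is a subset of $K\cap\{g\ge\theta\}$.

**Theorem 3.** There is an integer $c_1$, depending only on $n$, such that every splitting tree has depth at most $T=c_1w$.

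Suppose also that $2^w\ge4(T+1)$. Let $Z$ be a fixed set such that every function $g$ that may be chosen is positive on $Z$ and satisfies $\sup_Zg\le(1+\eta/T)\inf_Zg$. Then the expected number of nodes that meet $Z$ is $O(T)$.

**Proof.** Let $K'$ be a child of $K$, and let $\omega$ be the length of the interval $g(K)$. Then $\omega\ge\beta-\alpha\ge\sigma^2$, while $g(K')$ has length at most $3\omega/4$.

Let $\tilde K$ and $\tilde K'$ be the Minkowski sums of these sets with $[-\sigma^3/8,\sigma^3/8]^{n'}$. Both lengths grow by the same amount, which is at most $\sigma^2/4\le\omega/4$. Hence $g(\tilde K')$ has at most $4/5$ of the length of $g(\tilde K)$. It therefore misses at least a tenth of that interval at one end.

Shrink $\tilde K$ by the factor $1/10$ toward a point where $g$ attains that end. The resulting copy lies in $\tilde K$, and its interior is disjoint from $\tilde K'$. Thus
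$$\operatorname{vol}\tilde K'\le(1-10^{-n'})\operatorname{vol}\tilde K .$$
All these volumes lie between $(\sigma^3/4)^{n'}$ and $2^{(w+2)n'}$, so the depth is $O(w)$.

Both children of $K$ can meet $Z$ only if $\theta\in[\inf_Zg,\sup_Zg]$. If this is possible, then $\inf_Zg\le\beta$, so the interval has length at most $\eta\beta/T\le(\beta-\alpha)/T$.

Put $J=(\beta-\alpha)/\sigma^4\ge\sigma^{-2}$. There are at least $J/2-1\ge J/4$ possible thresholds, and at most $J/T+1\le2J/T$ of them lie in the interval. So, given all earlier choices, both children meet $Z$ with probability at most $8/T$. The expected number of nodes at any one depth that meet $Z$ is at most $(1+8/T)^T\le e^8$. Summing over the depths completes the proof. ∎

We take $c_0$ large enough that $2^w\ge4(T+1)$, and put $\eta_0=1/(4(T+1))$.

We can now describe the merging technique. Let $H$ be a polytope. A *sign test for $H$* receives an affine function $\phi$ with rational coefficients of $O(w)$ bits. In time $B^{O(1)}$, it either certifies that $\phi>0$ on $H\cap D_1$, or returns a point $x\in H\cap D_2$ with $\phi(x)\le0$. Such a test is constructed in Section IV.

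**Merging procedure on $H$.** The input is a list of disjoint bundles. Choose one of their representatives, $a_0$. For every representative $a$ in the list, apply the sign test to
$$a-(1-\eta_0)a_0\qquad\text{and}\qquad a_0-(1-\eta_0)a .$$

- If all tests certify positivity, merge the whole list into one bundle with representative $a_0$.
- Otherwise, take a returned point $x$. Let $\alpha$ and $\beta$ be the least and greatest values $a(x)$ in the list, and draw $\theta$ as above. Apply the procedure separately to the bundles with $a(x)\le\theta$ and to those with $a(x)>\theta$.

**Theorem 4.** Suppose that $H$ has a sign test, and that $H\cap D_2$ is nonempty and can be defined by $q$ inequalities. On any list of $N$ bundles, the procedure takes time $NB^{O(n)}$. The expected number of bundles it returns is at most $q^hB^{O(n)}$. If a bundle with representative $a$ becomes part of one with representative $a_0$, then
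$$1-\eta_0\le a/a_0\le(1-\eta_0)^{-1}\quad\text{on }H\cap D_1. \tag{7}$$

**Proof.** Relation (7) is what the tests certify.

Associate with each recursive call the convex hull in $R^{n+1}$ of the representatives in its list. A split uses the linear function $g(a)=a(x)$ for some $x\in H\cap D_2$. By (P1), $\|\nabla g\|_1\le2^w$. By (P2), $\alpha\ge\sigma$. The test that returned $x$ shows that $\alpha\le(1-\eta_0)\beta$. So these convex hulls form a splitting tree with parameter $\eta_0$. By Theorem 3, each input bundle takes part in at most $T+1$ calls. Fewer than $N$ pairwise merges are made in total, which proves the time bound.

Apply Theorem 2(ii) to $P=H\cap D_2$ with $\xi=\eta_0/T$. Each part satisfies the hypothesis on $Z$ in Theorem 3. Every representative belongs to $\mathcal A(P)$, so every node meets some part. The expected number of nodes, and hence of returned bundles, is
$$O\big(q^h(wT/\eta_0)^{n+1}T\big)=q^hB^{O(n)}.\qquad∎$$

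## IV. Algorithm and its convergence

### A. Branching rule

We build two trees, $\mathcal T_0$ and $\mathcal T_1$. The first subdivides the feasible region, and the second provides the sign tests.

Fix $t\in\{0,1\}$ and put $g_j=s_j+(t+2)\sigma$. Then
$$D_t=\{x\mid g_j(x)\ge2\sigma\ \text{for all }j\},\qquad D_{t+1}=\{x\mid g_j(x)\ge\sigma\ \text{for all }j\}.$$
Call the index $j$ *resolved* on a nonempty polytope $H$ if
$$\min_Hg_j\ge\max\Big\{\sigma,\ \tfrac12\max_Hg_j\Big\}. \tag{8}$$
Let $U(H)$ be the set of unresolved indices. If $H'\subseteq H$, then $U(H')\subseteq U(H)$.

Put $1,\dots,m$ in a uniformly random order. Starting from $H^0$, treat each node $H$ of $\mathcal T_t$ as follows.

(i) If no $x\in H$ satisfies $g_j(x)\ge2\sigma$ for all $j\in U(H)$, then $H$ is *pruned*. Using (E), store $B^{O(1)}$ of these inequalities that have no common solution in $H$. A node that is not pruned is *live*.

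(ii) If $H$ is live and $U(H)=\emptyset$, then $H$ is *final*.

(iii) Otherwise, let $j$ be the first index of $U(H)$ in the random order, and call its position the *rank* of $H$. Draw $\theta$ for $g=g_j$ as in Section III. The children are $H\cap\{0\le g_j\le\theta\}$ and $H\cap\{g_j\ge\theta\}$.

In (iii) we have $\beta\ge2\sigma$ because $H$ is live, and then $\alpha<\beta/2$ because $j$ is unresolved. So $\mathcal T_t$ is a splitting tree with parameter $1/2$. Each node is defined by at most $2n+2T$ inequalities of $O(w)$ bits.

Three further facts follow from (8) and the rule:

- Every live node meets $D_{t+1}$.
- Every final node lies in $D_{t+1}$.
- The final nodes cover $D_t$, since neither (i) nor (iii) removes a point of $D_t$.

**Theorem 5.** The expected number of nodes of $\mathcal T_t$ is $O(m^hB^{2n+3})$, and
$$\mathbb E\sum_{H\text{ live}}(1+|U(H)|)^h\le m^hB^{O(n)}. \tag{9}$$
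The tree can be built in expected time $m^hB^{O(n)}$.

**Proof.** First fix the order. For $1\le r\le m$, let $P_r$ be the set of $x\in H^0$ with $g_j(x)\ge\sigma$ for the first $r$ indices $j$. By (P1), these $r$ functions belong to $\mathcal A(P_r)$.

Truncate the tree by not splitting nodes of rank greater than $r$. The truncated tree uses only these $r$ functions. Ranks do not decrease along a path, so it contains every internal node of rank at most $r$. Each of its live nodes meets $D_{t+1}\subseteq P_r$. Apply Theorem 2(i) to $P_r$ with $\xi=1/(2T)$, and then apply Theorem 3 to each part. For every fixed order, the expected number of live nodes in the truncated tree is
$$O\big((r+2n)^h(wT)^{n+1}T\big)=O(r^hB^{2n+3}). \tag{10}$$
Taking $r=m$ proves the first assertion, since each pruned node has a live parent.

Next we use the randomness of the order. Every possible node is the intersection of $H^0$ with at most $2T$ halfspaces $\pm(g_j-\theta)\ge0$, where $\theta$ is a multiple of $\sigma^4$ in $[0,2^w]$. The nonempty polytopes of this form make up a family of size $\exp(O(B^2))$, which does not depend on the order.

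For a fixed member $H$ with $|U(H)|=u\ge1$, the first $r$ indices all avoid $U(H)$ with probability at most $e^{-ru/m}$. Take $r=\min\{m,\lceil\Lambda m/u\rceil\}$, with $\Lambda=O(B^2)$ sufficiently large. By a union bound, with probability at least $1-m^{-h}$ the order is such that, for all choices of thresholds, every internal node satisfies
$$|U(H)|\cdot\operatorname{rank}(H)\le(\Lambda+1)m. \tag{11}$$

Fix such an order. By (10) and (11), the internal nodes with rank in $[r,2r)$ contribute to (9) an expected amount
$$O(r^hB^{2n+3})\cdot\big(1+(\Lambda+1)m/r\big)^h\le m^hB^{O(n)}.$$
Sum this over the powers of two $r\le m$. The final nodes contribute one each, and (10) bounds their expected number.

For any other order, bound each term of the sum by $(1+m)^h$ and use (10) with $r=m$. These orders have total probability at most $m^{-h}$, so they contribute $O(m^hB^{2n+3})$. This proves (9).

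Finally, $U(H)$ is computed by solving two linear programs over $H$ for each unresolved index of the parent, or for all $m$ indices at the root. Test (i) takes time $(1+|U(H)|)B^{O(1)}$ by (E). Since $h\ge1$, (9) bounds the total expected time. ∎

**Theorem 6.** Once $\mathcal T_1$ has been built, every node $H$ of $\mathcal T_0$ has a sign test.

**Proof.** Given a rational point $x\in H^0$, follow it down $\mathcal T_1$. After at most $T$ steps, one of three things happens.

- A splitting function satisfies $g_j(x)<0$. This gives an inequality of $D_1$ violated by $x$.
- A pruned node is reached. Then $x$ violates one of the inequalities of $D_1$ stored there.
- A final node is reached. Then $x\in D_2$.

The search takes time polynomial in $B$ and the encoding length of $x$.

Now run the feasibility algorithm of (E) on $Q=H\cap D_1\cap\{\phi\le0\}$. At a query point $x$, first check the inequalities of $H$ and $\phi\le0$, and return a violated one if there is any. Otherwise perform the search above. If it reaches a final node, stop and return $x$, which lies in $H\cap D_2$ and satisfies $\phi(x)\le0$. If it does not, pass the violated inequality to the algorithm.

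Unless the run is stopped in this way, every answer is a correct oracle answer for $Q$. The algorithm then finds a point of $Q$, which we return, or proves $Q$ empty, which certifies $\phi>0$ on $H\cap D_1$. All inequalities have $O(w)$ bits, so the total time is $B^{O(1)}$. ∎

### B. Branch and merge algorithm

**Algorithm statement**

**Step 1.** Compute $w$ and $H^0$. Build $\mathcal T_0$ and $\mathcal T_1$ by the branching rule.

**Step 2.** Form the $p$ one-element bundles, and apply the merging procedure on $H^0$.

**Step 3.** Visit the other live nodes $H$ of $\mathcal T_0$ from the root downward. At each one, apply the merging procedure on $H$ to a copy of the list returned at its parent.

**Step 4.** At each final node $H$ of $\mathcal T_0$, form $f_H$ by (2). Using bisection and (R), find a rational $\gamma_H$ with
$$\gamma_H\le\min_Hf_H\le\gamma_H+\sigma .$$
Set $LB(H)=\gamma_H-\sigma$.

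**Step 5.** Choose a final node $H^*$ with the least value of $LB(H)$, and call this value $LB$. Let
$$S=\{x\in H^*\mid f_{H^*}(x)\le\gamma_{H^*}+\sigma\}.$$
Starting from $H^0$, repeatedly bisect a longest edge and use (R) to keep a half that meets $S$. Stop when all edges have length at most $\sigma$, and let $x'$ be the center of the last box.

**Step 6.** Compute a point $\hat x\in D$ nearest to $x'$ in the maximum norm. Return $\hat x$ and $LB$.

### C. Convergence analysis

**Theorem 7.** Fix $n$. Suppose that the data of GLFP are integers of absolute value at most $2^L$, that $D$ is nonempty and bounded, and that every $d_i$ is positive on $D$. For $0<\epsilon<1$, the algorithm always terminates, and it returns a rational point $\hat x\in D$ and a number $LB$ with
$$LB\le v\le\Phi(\hat x)\le LB+\epsilon .$$
The expected number of branchings of the two trees is $O(m^hB^{2n+3})$. The expected running time is $(p+m^h)B^{O(n)}$.

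**Proof.** Both trees, and all recursions of the merging procedure, have depth at most $T$. So the algorithm terminates.

We first prove correctness. At each live node of $\mathcal T_0$, the bundles partition $\{1,\dots,p\}$. Let $H$ be a final node. Then $H\subseteq D_1$, and (8) gives (3).

On the path from the root to $H$, the representative attached to an index $i$ starts as $d_i$ and changes at most $T+1$ times. Each change satisfies (7) on a set containing $H$. Since $(1-\eta_0)^{T+1}\ge3/4$, condition (4) holds. Theorem 1 now gives $|\Phi-f_H|\le\sigma$ on $H$, and hence $LB(H)\le\min_H\Phi$. The final nodes cover $D$, so $LB\le v$.

The set $S$ is nonempty, and $x'$ is within $\sigma$ of some $x\in S\subseteq D_1$. This point satisfies
$$\Phi(x)\le\gamma_{H^*}+2\sigma=LB+3\sigma .$$
By (P3),
$$v\le\Phi(\hat x)\le LB+3\sigma+\epsilon/2\le LB+\epsilon .$$

We now bound the time. Theorem 5 bounds the number of branchings and the cost of Step 1. By Theorems 4 and 6, Step 2 takes time $pB^{O(n)}$.

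Let $N(H)$ be the number of bundles returned at a live node $H$ of $\mathcal T_0$. The inequalities of $D_2$ with resolved indices hold throughout $H$. Therefore
$$H\cap D_2=\{x\in H\mid s_j(x)\ge-2\sigma,\ j\in U(H)\}.$$
This polytope is nonempty and is defined by at most $|U(H)|+2T+2n$ inequalities. Condition on both trees and on the list that enters $H$. Theorem 4 bounds the conditional expectation of $N(H)$ by $(1+|U(H)|)^hB^{O(n)}$, whatever that list is. By (9),
$$\mathbb E\sum_{H\text{ live}}N(H)\le m^hB^{O(n)}. \tag{12}$$

Each list is processed by at most two children. So Theorem 4 and (12) bound the expected cost of Step 3 by $m^hB^{O(n)}$.

At a final node, forming $f_H$ takes time $N(H)B^{O(n)}$. This polynomial has degree $O(B)$. Because the $\mu_I$ are powers of two, its coefficients are dyadic rationals of $O(B^2)$ bits. Also, $H$ has $O(B)$ defining inequalities, and $|f_H|\le2^w+1$ on $H$. Hence $O(w)$ applications of (R), each of cost $B^{O(n)}$, determine $\gamma_H$. By (12), Step 4 takes expected time $m^hB^{O(n)}$.

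Step 5 uses $O(w)$ further applications of (R). Step 6 is a linear program in $n+1$ variables and takes time $mB^{O(1)}$. Adding these costs proves the theorem. ∎

Running the algorithm with $\epsilon=2^{-l}$ for $l=1,2,\dots$ gives feasible points $x^l$ with $\Phi(x^l)-v\le2^{-l}$. Every accumulation point of this sequence is optimal, as in Theorem 4 of [1]. In addition, the first $l$ points are obtained in expected time $(p+m^h)(L+\log(pm)+l)^{O(n)}$.

## V. Hard examples

We finish by examining the exponent $h$ in (1). The examples are built on products of polygons, which have also been used to prove the hardness of norm maximization [22].

In MAX-$q$-SAT, one is given clauses with at most $q$ literals each on $\nu$ Boolean variables, and seeks an assignment that satisfies as many clauses as possible.

**Theorem 8.** Fix $n\ge2$ and $\gamma>0$. Suppose that some algorithm always finds a $\frac12$-optimal solution of GLFP in dimension $n$, in expected time $(p+m^\gamma)$ times a polynomial in $B$. Then, for every fixed $q$, MAX-$q$-SAT can be solved in expected time $2^{\nu\max\{q,\gamma\}/h}$ times a polynomial in the length of the formula.

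**Proof.** We may assume $\nu\ge2h$. Divide the variables into $h$ blocks of size $\lceil\nu/h\rceil$, adding unused variables if necessary. Number the assignments of each block $1,\dots,N$, where $N=2^{\lceil\nu/h\rceil}$.

Let $Q=\operatorname{conv}\{(a,a^2)\mid a=1,\dots,N\}$, a polygon with $N$ edges. Let $D=Q^h$, with coordinates $(x_i,y_i)$ in the $i$th factor. If $n$ is odd, add an unused coordinate in $[0,1]$. Since $y\ge x^2$ on $Q$, the affine function
$$\ell_a(x,y)=y-2ax+a^2$$
satisfies $\ell_a\ge(x-a)^2$ on $Q$, and it vanishes at $(a,a^2)$.

Consider all pairs consisting of a clause and an assignment $(a_i)_{i\in I}$ that satisfies it, where $I$ is the set of blocks the clause involves. Let $p$ be the number of these pairs. Each pair contributes to $\Phi$ the ratio
$$\frac{-1}{1+16p\sum_{i\in I}\ell_{a_i}(x_i,y_i)} .$$
There are at most $N^q$ ratios per clause, and $m\le hN+2$. For $\epsilon=1/2$, the parameter $B$ is polynomial in the length of the formula.

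Let $\operatorname{sat}(a)$ be the number of clauses satisfied by $a=(a_1,\dots,a_h)$. Exactly $\operatorname{sat}(a)$ of the pairs agree with $a$. At a vertex of $D$ corresponding to $a$, their ratios equal $-1$ and all other ratios are negative. Hence $v\le-\max_a\operatorname{sat}(a)$.

Conversely, take any point of $D$, and let $a_i$ be an integer nearest to $x_i$. A pair that disagrees with $a$ has denominator at least $1+4p$. So $\Phi\ge-\operatorname{sat}(a)-1/4$ at this point.

If the point is $\frac12$-optimal, then $\operatorname{sat}(a)$ is within $3/4$ of the maximum, and therefore equals it. Constructing and solving the instance takes expected time $N^{\max\{q,\gamma\}}$ times a polynomial in the length of the formula. ∎

For $n\ge8$ we have $h\ge4$. Any exponent $\gamma<h$ would then solve MAX-3-SAT in expected time $(2-c)^\nu$, up to polynomial factors, for some $c>0$. The absence of such an algorithm is used as a hardness assumption in [23].

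Similarly, suppose that for a fixed $c\in(0,1)$ the exponent $\gamma=(1-c)h$ were attainable in infinitely many dimensions. Choosing $h\ge q/(1-c)$ would solve $q$-SAT in expected time $2^{(1-c)\nu}$, up to polynomial factors, for every $q$. This would contradict the randomized strong exponential time hypothesis [24].

For $n\le3$, the bound (1) is already linear in $p+m$ up to a polynomial in $B$. For $4\le n\le7$, we do not determine whether the exponent can be lowered.
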